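# Jackknife Model Averaging for Varying-Coefficient Models with Spline Selection Probabilities: Likelihood versus Balancing Weights for the Held-Out Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We study jackknife model averaging for varying-coefficient models with response missing at random, when the selection probability also has varying coefficients and is fitted by splines. We assume bounded fourth moments, balanced leverages, a sufficiently accurate selection model, and growth restrictions on the dimensions and the number of candidates. Suppose that everything is refitted after each deletion, with one selection model for training and validation. Within a class of monotone estimating equations, asymptotic optimality then holds for all such models if and only if the held-out response is weighted by the maximum likelihood fit, whichever fit is used for training. With covariate balancing weights, the loss ratio can grow linearly in the number of covariates. For likelihood fits and nested candidates, we also obtain the exact worst-case cost of not refitting, and of validating with a larger selection model.

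## Keywords

Response Missing at Random, Model Averaging, Cross Validation, Covariate Balancing, B-Spline Approximation

## 1. Introduction

A model averaging method is called asymptotically optimal if its loss is asymptotically that of the best weight vector. Hansen (2007) [1] studied this property for Mallows weights and Hansen and Racine (2012) [2] for jackknife weights, and Zhang (2021) [3] gave simpler sufficient conditions. For response missing at random, Wei and Wang (2021) [4] applied the jackknife to inverse probability weighted responses. Li and Wang (2024) [5] carried this approach over to varying-coefficient models fitted by B-splines.

In [5] the regression function is nonparametric, but the selection probability has a root-$n$ consistent parametric estimator, whose error is negligible. It is natural to ask what happens if the selection probability is given varying coefficients too. Its error is then as large as the optimal loss, or larger. It also enters the training responses and the held-out response at the same time. Which version of the jackknife, if any, remains optimal?

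Several lines of work are related to this question. Robins *et al.* (1994) [6] and Hirano *et al.* (2003) [7] showed that estimating the selection probability can reduce variance, and Su *et al.* (2023) [8] analyzed this projection effect in diverging dimension. Baba *et al.* (2017) [9] and Baba and Ninomiya (2025) [10] derived analytic model selection penalties for parametric likelihood and balancing fits. Van der Laan and Dudoit (2003) [11] proved oracle inequalities for cross validation with a refitted nuisance parameter. For inverse probability weighting their remainder is of first order in the nuisance error, so it does not settle our question. Lan and Syrgkanis (2023) [12] obtained a second-order remainder by using a doubly robust loss, which needs a pilot outcome regression. Moscovich and Rosset (2022) [13] showed that preprocessing the full sample can bias cross validation, and recommended repeating the preprocessing in every split.

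In this paper, we answer the question under conditions (C1) - (C4) below, for selection probabilities fitted by the estimating equations (3). Firstly, we find the leading bias of the jackknife criterion, with and without refitting. Secondly, we show that refitting everything is not enough. When training and validation use the same selection model, the refitted jackknife is always optimal if and only if the held-out response receives likelihood weights. The positive half needs neither a negligible nuisance error, nor a doubly robust loss, nor a correction term. It rests on an orthogonality property of efficient estimators of the kind used by Hausman (1978) [14]. Finally, for likelihood fits and nested candidates, we determine the exact worst-case loss ratios of the criterion of [5] and of validation with a larger selection model.

Section 2 describes the estimator and Section 3 the two criteria. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

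## 2. Model Framework and Model Averaging Estimation Method

The design points $(X_i,U_i)\in\mathbb R^p\times[0,1]$ are treated as fixed, and

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=X_i^\top\beta(U_i),\qquad i=1,\dots,n,\tag{1}$$

where $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma_i^2$. Let $\delta_i$ indicate that $Y_i$ is observed. The pairs $(\delta_i,\varepsilon_i)$ are independent, and missingness at random means that $\delta_i$ is independent of $\varepsilon_i$. We assume

$$\pi_i=\Pr(\delta_i=1)=F(t_i),\qquad t_i=X_i^\top a(U_i).\tag{2}$$

The known link $F:\mathbb R\to(0,1)$ has three continuous derivatives, $F'>0$, and $F$ and $1-F$ are log-concave. The logit and probit links qualify. The design, $p$, $\beta$ and $a$ may depend on $n$.

Let $B(u)$ be a B-spline basis of fixed degree and dimension $L_n$. Let $W$ have rows $\{X_i\otimes B(U_i)\}^\top$, and let $P$ be the orthogonal projection onto its column space $\operatorname{col}(W)$. Each of the $M_n$ candidate models uses a subset of the covariates, and $P_m$ is the projection onto the corresponding columns of $W$.

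The selection probability is fitted with a regressor matrix $V$ having rows $V_i^\top$. The main case is $V=W$. The estimator $\hat\alpha$ solves

$$\sum_{i=1}^nV_i\psi_i(V_i^\top\alpha)=0,\qquad \psi_i(t)=g(t)\frac{F'(t)\{\delta_i-F(t)\}}{F(t)\{1-F(t)\}}.\tag{3}$$

Here $g$ is a fixed positive function with two continuous derivatives, such that $\psi_i$ is nonincreasing for both values of $\delta_i$. We call such a function a *rule*. Three standard rules are:

- maximum likelihood, for which $g$ is constant;
- calibration (see Tan (2020) [15]), for which $\psi_i=\delta_i/F-1$ and $g=(1-F)/F'$;
- the just-identified covariate balancing fit of Imai and Ratkovic (2014) [16], for which $\psi_i=\delta_i/F-(1-\delta_i)/(1-F)$ and $g=1/F'$.

The last two rules are never constant, because $F$ is bounded on $\mathbb R$.

Let $Z(\alpha)$ have entries $\delta_iY_i/F(V_i^\top\alpha)$, and put $\hat Z=Z(\hat\alpha)$. For $\omega$ in the probability simplex $\mathcal H_n\subset\mathbb R^{M_n}$, the model average estimator is

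$$\hat\mu(\omega)=P(\omega)\hat Z,\qquad P(\omega)=\sum_m\omega_mP_m.\tag{4}$$

## 3. Weight Selection

We call $(g,V)$ the *training fit*. The held-out response may be weighted by a second fit $(g_*,V_*)$ to the same data, called the *validation fit*. Its quantities carry a star. The usual choice is $(g_*,V_*)=(g,V)$.

Let $Q_m=\operatorname{diag}\{P_{m,ii}/(1-P_{m,ii})\}$. The matrix $\tilde P_m=P_m-Q_m(I-P_m)$ has zero diagonal and produces the leave-one-out least squares predictions. Put $\tilde P(\omega)=\sum_m\omega_m\tilde P_m$. The *plug-in criterion* is

$$CV_0(\omega)=\|\hat Z_*-\tilde P(\omega)\hat Z\|^2.\tag{5}$$

For two identical likelihood fits, this is the criterion of [5].

Let $\hat\alpha^{(-i)}$ solve (3) without its $i$th term. The *refitted criterion* is

$$CV_1(\omega)=\sum_{i=1}^n\Big[\{Z_*(\hat\alpha_*^{(-i)})\}_i-\{\tilde P(\omega)Z(\hat\alpha^{(-i)})\}_i\Big]^2.\tag{6}$$

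No parameter estimate in its $i$th term uses $(\delta_i,Y_i)$.

Let $\hat\omega_0$ and $\hat\omega_1$ be any minimizers of (5) and (6) over $\mathcal H_n$. By Lemma 1, all the required roots exist and are unique with probability tending to one. On the remaining event the estimators may be defined arbitrarily.

## 4. Asymptotic Optimality

Define the loss and the loss ratio by

$$\mathcal L(\omega)=\|\mu-\hat\mu(\omega)\|^2,\qquad \mathcal E(\omega)=\mathcal L(\omega)\big/\inf_{\mathcal H_n}\mathcal L.$$

We use the diagonal matrices

$$S=\operatorname{diag}\Big\{\frac{F'(t_i)}{\sqrt{\pi_i(1-\pi_i)}}\Big\},\quad D=\operatorname{diag}\Big\{\mu_i\sqrt{\frac{1-\pi_i}{\pi_i}}\Big\},\quad G=\operatorname{diag}\{g(t_i)\},\quad \Omega_0=\operatorname{diag}\Big\{\frac{\sigma_i^2}{\pi_i}\Big\}.$$

Put

$$J=V^\top GS^2V,\qquad H=SVJ^{-1}V^\top GS.\tag{7}$$

The matrix $H$ is a projection onto $\operatorname{col}(SV)$. It is orthogonal for maximum likelihood and oblique in general. Define

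$$\Omega=\Omega_0+D(I-H)(I-H)^\top D,\qquad \Gamma=D(I-H)H_*^\top D,\qquad \Lambda=\Gamma+DHD,\tag{8}$$

$$R(\omega)=\|\{I-P(\omega)\}\mu\|^2+\operatorname{tr}\{P(\omega)^2\Omega\}.\tag{9}$$

Let $N$ be the largest number of columns among $W,V,V_*$, and let $\xi_n=\min\{N,\inf_{\mathcal H_n}R\}$. Limits are taken as $n\to\infty$, and $c,C$ denote positive constants.

(C1) $|\mu_i|+|t_i|+E\varepsilon_i^4\le C$ and $\sigma_i^2\ge c$.

(C2) $W,V,V_*$ have full column rank, and the diagonal entries of their hat matrices are at most $CN/n$.

(C3) There is a vector $\alpha_0$ with $n\max_i(V_i^\top\alpha_0-t_i)^2=o(\xi_n)$, and the same holds for $V_*$.

(C4) $M_n^2+N^2/\sqrt n=o(\xi_n)$.

**Remark 1** Suppose that $p$ is fixed, $V=V_*=W$ and $\|\mu\|^2\ge cn$. If the nonempty models have total weight at least $1/2$, then $\operatorname{tr}P(\omega)^2\ge L_n/(4M_n)$. Otherwise the first term of (9) is at least $\|\mu\|^2/4$. Hence $\xi_n\asymp L_n$, and (C4) says that $L_n\to\infty$ and $L_n=o(\sqrt n)$. If $a$ has Hölder smoothness $d$, with equally spaced knots and sufficient spline degree, (C3) holds when $n=o(L_n^{2d+1})$; see de Boor (2001) [17]. Correct candidates are allowed. The restriction $M_n^2=o(\xi_n)$ is of the type introduced in [3].

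**Theorem 1** Suppose that (C1) - (C4) hold. There are random variables $C_0,C_1$, not depending on $\omega$, such that uniformly on $\mathcal H_n$,

$$\mathcal L(\omega)=R(\omega)\{1+o_p(1)\},\tag{10}$$

$$CV_0(\omega)=C_0+\mathcal L(\omega)+2\operatorname{tr}\{P(\omega)\Lambda\}+o_p\{R(\omega)\},\tag{11}$$

$$CV_1(\omega)=C_1+\mathcal L(\omega)+2\operatorname{tr}\{P(\omega)\Gamma\}+o_p\{R(\omega)\}.\tag{12}$$

Let $\omega_0^\circ$ and $\omega_1^\circ$ minimize $R(\omega)$ plus the trace term of (11) and (12), respectively. Then

$$\mathcal E(\hat\omega_j)=\{1+o_p(1)\}\,R(\omega_j^\circ)\big/\inf_{\mathcal H_n}R,\qquad j=0,1.\tag{13}$$

**Remark 2** For selection models of fixed dimension both trace terms are bounded, so both criteria are optimal, in agreement with [5]. For spline selection models they need not be negligible. For example, take likelihood fits with $V=V_*=W$, and suppose $\mu_i\ge c$. Every unit vector $x\in\operatorname{col}(W)$ then has $x^\top\Lambda x=\|HDx\|^2\ge(x^\top SDx)^2/\|Sx\|^2\ge c$. Thus (5) charges each model an extra penalty of the order of its dimension.

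Our main result is the following.

**Theorem 2** (i) Suppose that (C1) - (C4) hold and $\operatorname{col}(G_*V_*)\subseteq\operatorname{col}(V)$. Then $\mathcal E(\hat\omega_1)\xrightarrow{p}1$, whatever the training rule $g$.

(ii) Let $g$ be any rule and $g_*$ any nonconstant rule. There is a constant $c_0=c_0(F,g,g_*)>0$ with the following property. Let $p=p_n\ge3$ be such that $p-1$ is a power of two and $2(p-1)$ divides $n$. Let $L_n\to\infty$ with $p^2L_n=o(\sqrt n)$. Then there are models satisfying (C1) - (C4), with $V=V_*=W$ and two nested correct candidates, for which

$$\mathcal E(\hat\omega_1)=\{1+c_0(p-2)\}\{1+o_p(1)\}.\tag{14}$$

Consequently, for any given $g$, the refitted jackknife is asymptotically optimal in all models satisfying (C1) - (C4) with $V_*=V$ if and only if $g_*$ is the maximum likelihood rule.

**Remark 3** Taking $g=g_*$ in (ii) shows that exact leave-one-out cross validation of a covariate balancing procedure can lose the oracle rate of convergence. By (i), one may keep the balancing weights in the estimator and change only the weight of the held-out response. The obstruction is that a varying-coefficient spline space is large, yet need not be closed under multiplication by $g_*\{X^\top a(U)\}$.

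The last theorem shows that refitting and the inclusion of column spaces also matter when both fits use likelihood. Put

$$\lambda=1+\limsup_n\max_i\,(1-\pi_i)\mu_i^2/\sigma_i^2.$$

**Theorem 3** Suppose that (C1) - (C4) hold and $g=g_*=1$. Consider either of two cases:

(a) $V_*=V$, $\hat\omega=\hat\omega_0$ and $\gamma=\lambda$;

(b) $\operatorname{col}(V)\subseteq\operatorname{col}(V_*)$, $\hat\omega=\hat\omega_1$ and $\gamma=2-1/\lambda$.

If the candidates are nested, then $\mathcal E(\hat\omega)\le\gamma+o_p(1)$. In each case and for every $\lambda>1$, no smaller constant is valid for all such models. If instead the candidates are all subsets containing the intercept, then for every $\lambda>1$ no finite constant is valid for all fixed $p$.

## 5. Theorem Proof

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Only column spaces matter, so we take $W,V,V_*$ to have orthonormal columns. Put $h=N/n$ and $\kappa=N/\sqrt n$. By (C4),

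$$\sqrt{hN}=h\sqrt n=\kappa,\qquad \sqrt h\le\kappa\to0,\qquad \kappa N=o(\xi_n).$$

The rows of $W,V,V_*$ have squared norms at most $Ch$. Hence, if $A,A'$ are among these matrices and $x_1,\dots,x_n$ are independent with bounded variances,

$$E\|A^\top\operatorname{diag}(x_i-Ex_i)A'\|_F^2\le Cnh^2=C\kappa^2.\tag{15}$$

By (C1), the eigenvalues of $J$ and $\Omega$ lie in $[c,C]$, and $\|H\|\le C$.

Let $e_i=\delta_i\varepsilon_i/\pi_i$ and $\eta_i=(\delta_i-\pi_i)/\sqrt{\pi_i(1-\pi_i)}$. The vectors $e$ and $\eta$ are centered and uncorrelated, with covariance matrices $\Omega_0$ and $I$. Put

$$z_\pi=e+D\eta,\qquad z=e+D(I-H)\eta,\qquad z_*=e+D(I-H_*)\eta.$$

Then $Z_\pi:=(\delta_iY_i/\pi_i)_{i\le n}=\mu+z_\pi$. With $\Omega_\pi=\Omega_0+D^2$,

$$Ez_\pi z_\pi^\top=\Omega_\pi,\qquad Ezz^\top=\Omega,\qquad Ezz_*^\top=\Omega_\pi-\Lambda.\tag{16}$$

We need five lemmas. Lemmas 1 - 3 assume (C1) - (C4), and Lemmas 1 and 2 apply to both fits.

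**Lemma 1** With probability tending to one, $\hat\alpha$ and all $\hat\alpha^{(-i)}$ exist and are unique. The vectors $\tau=V\hat\alpha-t$ and $\Delta_i=\hat\alpha^{(-i)}-\hat\alpha$ satisfy

$$\|\hat\alpha-\alpha_0\|=O_p(\sqrt N),\qquad \|\tau\|_\infty=O_p(\kappa),\qquad \|S\tau-H\eta\|=o_p(\sqrt{\xi_n}),\tag{17}$$

$$\max_i\|\Delta_i+J^{-1}V_iG_{ii}S_{ii}\eta_i\|=O_p(\kappa\sqrt h).\tag{18}$$

**Proof of Lemma 1.** Let $\Psi(\alpha)$ be the left side of (3), and let $\rho=V\alpha_0-t$. By (C3), $\|\rho\|=o(\sqrt{\xi_n})$ and $\|\rho\|_\infty=o(\kappa)$. Direct calculation gives $\psi_i(t_i)=G_{ii}S_{ii}\eta_i$ and $E\psi_i'(t_i)=-G_{ii}S_{ii}^2$. Therefore

$$\|\Psi(\alpha_0)-V^\top GS\eta\|\le C\|\rho\|,\qquad \|\Psi(\alpha_0)\|=O_p(\sqrt N).$$

Fix $A>0$. On the ball $\|\alpha-\alpha_0\|\le A\sqrt N$ we have $\max_i|V_i^\top\alpha-t_i|=O(\kappa)$. Since $\psi_i''$ is bounded on compact sets, (15) gives

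$$\sup_{\text{ball}}\|\Psi'(\alpha)+J\|=O_p(\kappa).\tag{19}$$

Deleting one term changes $\Psi$ by $O(\sqrt h)$ and $\Psi'$ by $O(h)$, uniformly in $i$ and on the ball.

For large $A$ and $n$, with probability as close to one as desired, we thus have $(\alpha-\alpha_0)^\top\Psi(\alpha)<0$ on the boundary. This holds simultaneously for $\Psi$ and all its deleted versions. Each is the gradient of a concave function that is strictly concave on the ball. So each has exactly one root, and the root lies in the ball. This proves existence and the first two parts of (17).

Integrating $\Psi'$ from $\alpha_0$ to $\hat\alpha$ and using (19),

$$\|\hat\alpha-\alpha_0-J^{-1}V^\top GS\eta\|=O_p(\kappa\sqrt N+\|\rho\|)=o_p(\sqrt{\xi_n}).$$

Since $\tau=V(\hat\alpha-\alpha_0)+\rho$, the last part of (17) follows. Finally, the $i$th deleted function takes the value $-V_i\{\psi_i(t_i)+O_p(\kappa)\}$ at $\hat\alpha$. Integrating its derivative from $\hat\alpha$ to $\hat\alpha^{(-i)}$ gives (18). ∎

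**Lemma 2** We have

$$\|\hat Z-Z_\pi\|=O_p(\sqrt N),\qquad \|P(\hat Z-\mu-z)\|=o_p(\sqrt{\xi_n}),\tag{20}$$

$$\sum_i\{Z_i(\hat\alpha^{(-i)})-\hat Z_i\}^2=O_p(\kappa^2).\tag{21}$$

Moreover, uniformly in $i$ and $m$, $(P_mDH)_{ii}=O(h)$ and

$$f_{m,i}:=\big[\tilde P_m\{Z(\hat\alpha^{(-i)})-\hat Z\}\big]_i=(P_mDH)_{ii}\,\eta_i+O_p(\kappa h).\tag{22}$$

**Proof of Lemma 2.** Let $K=\operatorname{diag}\{\delta_iY_iF'(t_i)/\pi_i^2\}$, so that $EK=DS$. Applying (15) to $K$ and $K^2$,

$$\|P(K-DS)V\|=O_p(\kappa),\qquad \|KV\|=O_p(1).\tag{23}$$

Also $E\|K\rho\|^2\le C\|\rho\|^2$. Hence $\|K\tau\|=O_p(\sqrt N)$ and $\|P(K-DS)\tau\|=o_p(\sqrt{\xi_n})$. By the mean value theorem, uniformly in $k$,

$$\hat Z_k-Z_{\pi,k}=-K_{kk}\tau_k\{1+O_p(\kappa)\}.$$

Together with (17), this proves (20).

In the same way, uniformly in $i$ and $k$,

$$Z_k(\hat\alpha^{(-i)})-\hat Z_k=-K_{kk}V_k^\top\Delta_i\{1+O_p(\kappa)\}.$$

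By (18), $\max_i\|\Delta_i\|=O_p(\sqrt h)$. Taking $k=i$ gives (21). By (18) and (23), we also obtain

$$\max_i\|Z(\hat\alpha^{(-i)})-\hat Z-KVJ^{-1}V_iG_{ii}S_{ii}\eta_i\|=O_p(\kappa\sqrt h).$$

The $i$th row of $P_m$ has norm $O(\sqrt h)$, and that of $\tilde P_m-P_m$ has norm $O(h)$. Thus

$$f_{m,i}=(P_mKVJ^{-1}V_i)_i\,G_{ii}S_{ii}\eta_i+O_p(\kappa h).$$

Since $P_m=P_mP$, (23) allows us to replace $K$ by $DS$ with a further error $O_p(\kappa h)$. The coefficient of $\eta_i$ then equals $(P_mDH)_{ii}$, and the same row bounds show that it is $O(h)$. ∎

**Lemma 3** Let $b(\omega)=\{I-P(\omega)\}\mu$ and $x,x'\in\{z,z_*\}$. Each of

$$x^\top b(\omega),\qquad x^\top P(\omega)b(\omega),\qquad x'^\top P(\omega)x,\qquad x^\top P(\omega)^2x$$

differs from its expectation by $o_p\{R(\omega)\}$, uniformly on $\mathcal H_n$.

**Proof of Lemma 3.** The pairs $(e_i,\eta_i)$ are independent and centered, with bounded fourth moments. The vectors $x,x'$ are their images under linear maps of bounded norm. So, for any nonrandom vector $v$ and matrix $A$,

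$$\operatorname{Var}(v^\top x)\le C\|v\|^2,\qquad \operatorname{Var}(x'^\top Ax)\le C\|A\|_F^2.$$

Each of $b(\omega)$, $P(\omega)b(\omega)$, $P(\omega)$ and $P(\omega)^2$ ranges in a nonrandom linear space of dimension at most $M_n^2$. Its squared Euclidean or Frobenius norm is at most $CR(\omega)$. Expanding in an orthonormal basis of that space and using the Cauchy-Schwarz inequality bounds each deviation by $O_p(M_n)R(\omega)^{1/2}$, uniformly. By (C4), this is $o_p\{R(\omega)\}$. ∎

**Lemma 4** Let $R_0(\omega)=\|\Phi\omega\|^2$ be positive on $\mathcal H_n$ and let $\ell$ be linear, both nonrandom. Let $\omega^\circ$ minimize $R_0+\ell$ over $\mathcal H_n$. Suppose that, uniformly, $\mathcal L=R_0\{1+o_p(1)\}$ and a criterion equals $R_0+\ell+o_p(R_0)$ up to a term free of $\omega$. Then every minimizer $\hat\omega$ of this criterion satisfies $\mathcal E(\hat\omega)=\{1+o_p(1)\}R_0(\omega^\circ)/\inf R_0$.

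**Proof of Lemma 4.** The first-order condition at $\omega^\circ$ and the minimality of $\hat\omega$ give

$$\|\Phi(\hat\omega-\omega^\circ)\|^2\le(R_0+\ell)(\hat\omega)-(R_0+\ell)(\omega^\circ)\le o_p(1)\{R_0(\hat\omega)+R_0(\omega^\circ)\}.$$

The left side is at least $\{R_0(\hat\omega)^{1/2}-R_0(\omega^\circ)^{1/2}\}^2$. Hence $R_0(\hat\omega)/R_0(\omega^\circ)\xrightarrow{p}1$. ∎

**Lemma 5** Let $\gamma\ge1$, $b_j,v_j\ge0$ and $0\le\ell_j\le(\gamma-1)v_j$. On $\mathcal C=\{x:1=x_1\ge\dots\ge x_M\ge0\}$, define

$$r(x)=\sum_j\{b_j(1-x_j)^2+v_jx_j^2\}.$$

If $y$ minimizes $r(y)+2\sum_j\ell_jy_j$ over $\mathcal C$, then $r(y)\le\gamma r(x)$ for every $x\in\mathcal C$.

**Proof of Lemma 5.** If $0<y_j<1$, put

$$d_j=1-y_j-\gamma(1-x_j)^2/(1-y_j).\tag{24}$$

If $y_j=0$, let $d_j$ be the positive part of (24). If $y_j=1$, put $d_j=x_j^2-1$.

In each case $d_j$ is a nondecreasing function of $x_j$. So $d_j\ge d_{j+1}$ whenever $y_j=y_{j+1}$. Also $d_1=0$, and $d_M\ge0$ if $y_M=0$. Thus $d$ is a feasible direction at $y$. With $a_j=v_jy_j+\ell_j$, optimality gives

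$$\sum_jd_j\{a_j-b_j(1-y_j)\}\ge0.$$

Add this sum to $r(y)$. Dropping the index $j$, it suffices to prove

$$(1-y)^2-d(1-y)\le\gamma(1-x)^2,\qquad vy^2+da\le\gamma vx^2.$$

The first inequality follows from the definition of $d$. The second is trivial if $a=0$ or $y=d=0$. If $y=1$, its left side is at most $vx^2$.

In the remaining cases (24) holds and $a,v>0$. Since $a/v+1-y\le\gamma$, the Cauchy-Schwarz inequality gives

$$1=\{x+(1-x)\}^2\le\gamma\Big\{\frac{vx^2}{a}+\frac{(1-x)^2}{1-y}\Big\}.$$

Using $vy^2\le ay$, we conclude that $vy^2+da\le a\{1-\gamma(1-x)^2/(1-y)\}\le\gamma vx^2$. ∎

**Proof of Theorem 1.** By (20), $\mu-\hat\mu(\omega)$ differs from $b(\omega)-P(\omega)z$ by a vector of norm $o_p(\sqrt{\xi_n})$, uniformly. Lemma 3 then gives (10).

Both criteria have the form $\|y-\hat\mu(\omega)+d(\omega)\|^2$, where $y$ is the vector of held-out responses. Put $d_m=Q_m(I-P_m)\hat Z$. Then $d(\omega)=\sum_m\omega_md_m$ for $CV_0$, and $d(\omega)=\sum_m\omega_m(d_m-f_m)$ for $CV_1$. In both cases, Lemma 2 and $\|Q_m\|\le Ch$ give

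$$\|y-Z_\pi\|=O_p(\sqrt N),\qquad \|P(y-\mu-z_*)\|=o_p(\sqrt{\xi_n}),\qquad \sup_\omega\|d(\omega)\|=O_p(\kappa).$$

Expanding the square, the criterion equals

$$\|y-\mu\|^2+\mathcal L(\omega)+2(y-\mu)^\top\{\mu-\hat\mu(\omega)\}+2z_\pi^\top d(\omega)+o_p\{R(\omega)\}.\tag{25}$$

The vector $(I-P)\{\mu-\hat\mu(\omega)\}$ does not depend on $\omega$. So replacing $y-\mu$ by $z_*$ in the third term changes it by a term free of $\omega$, plus $o_p\{R(\omega)\}$. Lemma 3 gives $\|P(\omega)z_*\|^2=O_p\{R(\omega)\}$ uniformly. Using (20), Lemma 3 and (16),

$$z_*^\top\{\mu-\hat\mu(\omega)\}=-\operatorname{tr}\{P(\omega)(\Omega_\pi-\Lambda)\}+o_p\{R(\omega)\}.\tag{26}$$

Next, by (20),

$$z_\pi^\top d_m=z_\pi^\top Q_m(I-P_m)(\mu+z_\pi)+O_p(\kappa\sqrt N).$$

The first term has expectation $\operatorname{tr}(P_m\Omega_\pi)$, because $\Omega_\pi$ is diagonal. Its variance is at most $Cnh^2=C\kappa^2$. Hence, uniformly in $m$,

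$$z_\pi^\top d_m=\operatorname{tr}(P_m\Omega_\pi)+O_p(\kappa\sqrt{M_n}+\kappa\sqrt N).\tag{27}$$

The remainder is $o_p(\xi_n)$, so (25) - (27) prove (11).

Finally, (22) gives

$$z_\pi^\top f_m=\sum_i(P_mDH)_{ii}\,z_{\pi,i}\eta_i+O_p(\kappa N).$$

Since $Ez_{\pi,i}\eta_i=D_{ii}$, the sum has expectation $\operatorname{tr}(P_mDHD)$, and its variance is at most $C\kappa^2$. Thus $z_\pi^\top f_m=\operatorname{tr}(P_mDHD)+o_p(\xi_n)$, uniformly in $m$. This proves (12).

On $\mathcal H_n$, $R$ is the squared norm of the linear map $\omega\mapsto\big(\sum_m\omega_m(I-P_m)\mu,\;P(\omega)\Omega^{1/2}\big)$. Lemma 4 now gives (13). ∎

The examples below use *product designs*. Each of $n_2$ covariate vectors is paired with each grid point $1/n_1,2/n_1,\dots,1$, so that $n=n_1n_2$. The knots are equally spaced. When $L_n=o(n_1)$, the B-spline Gram matrix on the grid has all eigenvalues of order $n_1/L_n$ (Zhou *et al.* (1998) [18], Section 6). Since $\|B(u)\|\le1$, the spline hat matrix $\Pi$ has diagonal entries $O(L_n/n_1)$.

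In such a design $P_m=\Pi\otimes p_m$, where $p_m$ is the projection in $\mathbb R^{n_2}$ onto the covariates of model $m$. The same holds for $P$. So $W$ satisfies the leverage bound in (C2) whenever $n_2=O(p)$.

**Proof of Theorem 2.** (i) The range of $H_*^\top$ is $\operatorname{col}(SG_*V_*)$. It is contained in $\operatorname{col}(SV)$, on which $H$ is the identity. Hence $\Gamma=0$, and (13) applies.

(ii) Choose nonzero numbers $T_1,T_2$ with $g_*(T_1)\ne g_*(T_2)$, and put $k=p-2$. Let $(\zeta_0,\dots,\zeta_k)$, with $\zeta_0=1$, range over the rows of the Sylvester-Hadamard matrix of order $k+1$. Let $T$ range over $\{T_1,T_2\}$. Use the product design with the $2(k+1)$ covariate vectors

$$X=(1,T,T\zeta_1,\dots,T\zeta_k)^\top.$$

Take $\pi=F(T)$ and standard normal errors. Let $\mu$ be an affine function of $T$, whose two values are chosen below. The candidates are $(1,T)$ and the full model. Both are correct, and (C3) holds with zero error.

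Let $\phi_1,\dots,\phi_{L_n}$ be an orthonormal spline basis on the grid. The planes

$$E_{jl}=\{f(T)\zeta_j\phi_l(U):f\in\mathbb R^2\},\qquad 0\le j\le k,\quad 1\le l\le L_n,$$

are mutually orthogonal. On each of them, $S,G,G_*,D,\Omega_0$ act as diagonal $2\times2$ matrices that do not depend on $j,l,n$. The space $\operatorname{col}(W)$ is the sum of the planes $E_{0l}$ and of one line in each $E_{jl}$ with $j\ge1$. This line is spanned by the unit vector $x$ proportional to $(T_1,T_2)^\top$.

Consequently $H$, $H_*$ and their transposes preserve every plane. On $E_{0l}$ they are the identity, so $\Gamma=0$ and $\Omega=\Omega_0$ there. On the other planes, with $w=Sx$,

$$H=\frac{ww^\top G}{w^\top Gw},\qquad (I-H)H_*^\top=\tilde ww^\top,\qquad \tilde w=\frac{(I-H)G_*w}{w^\top G_*w}.$$

Both coordinates of $w$ are nonzero and $g_*(T_1)\ne g_*(T_2)$. So $G_*w$ is not parallel to $w$, and $\tilde w\ne0$. Since $H\tilde w=0$ and $Hw=w$, the vectors $w$ and $\tilde w$ are linearly independent.

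Choose $f\in\mathbb R^2$ with $f^\top\tilde w=-1$ and $f^\top w=1$. Then choose the two values of $\mu$ so that $Dx=f$. This gives $x^\top\Gamma x=-1$.

Put $v=x^\top\Omega x$ and $v_0=1/F(T_1)+1/F(T_2)$. These are positive constants. If $s$ is the weight of the full model, then

$$R=L_n(v_0+kvs^2),\qquad 2\operatorname{tr}\{P(\omega)\Gamma\}=-2kL_ns.$$

Thus $\xi_n\asymp L_n$, and (C4) follows from $L_n\to\infty$ and $p^2L_n=o(\sqrt n)$. The function $R$ is minimized at $s=0$, whereas the sum of the two expressions is minimized at $s=\min(1,1/v)$. Now (13) gives (14) with $c_0=\min(v,1/v)/v_0$. ∎

**Proof of Theorem 3.** *Upper bound.* Here $H$ and $H_*$ are orthogonal projections, and $D^2\preceq\{\lambda+o(1)\}\Omega_0$. In case (a),

$$0\preceq\Lambda=DHD\preceq D^2\preceq\{\lambda-1+o(1)\}\Omega_0\preceq\{\gamma-1+o(1)\}\Omega.$$

In case (b), $\Omega\preceq\Omega_0+D^2\preceq\{\lambda+o(1)\}\Omega_0$, and so

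$$0\preceq\Gamma=D(H_*-H)D\preceq\Omega-\Omega_0\preceq\{\gamma-1+o(1)\}\Omega.$$

We use cumulative weights, as in Hansen (2014) [19]. Put $P_0=0$, $E_j=P_j-P_{j-1}$ and $x_j=\sum_{m\ge j}\omega_m$. Then $P(\omega)=\sum_jx_jE_j$ and

$$R(\omega)=r(x)+\|(I-P_{M_n})\mu\|^2,$$

where $b_j=\|E_j\mu\|^2$ and $v_j=\operatorname{tr}(E_j\Omega)$. Apply Lemma 5 with constant $\gamma+o(1)$, taking $\ell_j=\operatorname{tr}(E_j\Lambda)$ in case (a) and $\ell_j=\operatorname{tr}(E_j\Gamma)$ in case (b). The bound follows from (13).

*A common construction for the lower bounds.* Fix $\lambda>1$ and put $\theta=\gamma-1>0$. Use a product design in which a fixed number of variables $\zeta$ run through all sign combinations. With the averaged inner product on $\mathbb R^{n_2}$, these variables and the constant $1$ are orthonormal. Every candidate will contain the intercept.

Take $\pi_i=F(0)$ and normal errors of variance $F(0)$, so that $\Omega_0=I$. In case (a), take $V=V_*=W$ and put $v=1$. In case (b), take $V=\mathbf 1$ and $V_*=W$, and put $v=\lambda$. For a constant $b_0>0$ chosen below, let

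$$\mu=\mu_0+(b_0vL_n/n)^{1/2}\zeta_0,\qquad \mu_0=\big[(\lambda-1)F(0)/\{1-F(0)\}\big]^{1/2},$$

where $\zeta_0$ now denotes one of the sign variables. Let $L_n\to\infty$ with $L_n=o(\sqrt n)$. Then (C1) - (C4) hold, $\lambda$ has the prescribed value, and $\|D-\sqrt{\lambda-1}\,I\|\to0$.

We have $H_*=P$ in both cases. The matrix $H$ equals $P$ in case (a) and has rank one in case (b). Hence, up to errors $o(L_n)$ that are uniform in $\omega$, the risk $R$ and the relevant trace term equal

$$R_0=vL_n\big[b_0\|\{I-p(\omega)\}\zeta_0\|^2+\operatorname{tr}p(\omega)^2\big],\qquad \ell=2\theta vL_n\operatorname{tr}p(\omega),$$

where $p(\omega)=\sum_m\omega_mp_m$. Since $R_0\ge vL_n$, Lemma 4 applies.

*Nested candidates.* Take $X=(1,\zeta_0,\dots,\zeta_{k-1})^\top$ and $b_0=k\theta$. The candidates are the intercept model and the full model. If the latter has weight $s$, then

$$R_0/(vL_n)=1+k\theta(1-s)^2+ks^2,\qquad \ell/(vL_n)=2\theta(1+ks).$$

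Their sum is minimized at $s=0$, and $R_0$ is minimized at $s=\theta/\gamma$. Therefore

$$\mathcal E(\hat\omega)\xrightarrow{p}\frac{1+k\theta}{1+k\theta/\gamma}.$$

This limit approaches $\gamma$ as $k$ increases.

*All subsets.* Besides the intercept, take $k$ groups of $k$ covariates. In group $m$, let

$$X_{mj}=\zeta_{mj}\quad(j<k),\qquad X_{mk}=\zeta_0+\sum_{j<k}\zeta_{mj}+\epsilon_m\zeta_{mk},$$

where $\epsilon_1=0$ and $\epsilon_m=\epsilon>0$ for $m\ge2$. These covariates are linearly independent, and their span contains $\zeta_0$.

We claim that the projection of $\zeta_0$ onto a model with $s$ covariates besides the intercept has squared norm at most $2s/k$. This is clear if $s=0$ or $s\ge k/2$. Otherwise, let $f$ belong to the span of the model, and let $c_m$ be its coefficient on $X_{mk}$. At most $s$ of the $c_m$ are nonzero. For each such $m$, at least $k-s$ of the variables $\zeta_{mj}$, $j<k$, are absent from the model, and each of them has coefficient $c_m$ in $f$. Hence

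$$\|f\|^2\ge(k-s)\sum_mc_m^2\ge\frac{k}{2s}\Big(\sum_mc_m\Big)^2=\frac{k}{2s}\langle f,\zeta_0\rangle^2,$$

which proves the claim.

Take $b_0=k\theta/2$. The claim gives $b_0\langle\zeta_0,p(\omega)\zeta_0\rangle\le\theta\{\operatorname{tr}p(\omega)-1\}$. It follows that

$$(R_0+\ell)/(vL_n)\ge b_0+1+2\theta,$$

with equality at the intercept model. There $R_0=vL_n(1+k\theta/2)$.

Now give weight $1/k$ to each model formed by the intercept and one complete group. At $\epsilon=0$ this average has no bias, and $R_0/(vL_n)=2+(k-1)/k<3$. By continuity, the inequality persists for a small fixed $\epsilon>0$. Lemma 4 yields

$$\mathcal E(\hat\omega)\ge(1+k\theta/2)/3+o_p(1).$$

Since $k$ is arbitrary, the proof is complete. ∎

## 6. Conclusions

When the selection probability has varying coefficients, the way it enters cross validation affects the leading term of the loss. Under (C1) - (C4), it suffices to refit after each deletion and to weight the held-out response by the likelihood fit of the training selection model. Within the class (3), no other validation rule gives this guarantee. For likelihood fits and nested candidates, the worst-case cost of not refitting is exactly $\lambda$, and that of a larger validation model is exactly $2-1/\lambda$.

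We do not claim that the growth condition (C4) is the weakest possible. Our results also exclude selection models whose approximation error violates (C3). Balancing weights are often chosen because such misspecification is suspected, so that case deserves further study.
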